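# Sketch based Memory at Every Layer: A Depth Hierarchy for Separated Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

SketchMem (Panigrahy, Wang and Zaheer, 2021) hashes a layer output with random hyperplanes and adds the content of the selected bucket back to it. It is meant for use at every layer, but its guarantees concern a single layer. We ask what the other layers contribute when the keys are arbitrary unit vectors at pairwise distance at least $\Delta$. Fix $L$ and $\Delta<\sqrt2$, and consider networks made only of $L$ memory layers with one table each. To recall all but a vanishing fraction of $N$ worst-case keys, $N^{\beta-o(1)}$ buckets are necessary and $N^{\beta+1+o(1)}$ are sufficient. The exponent $\beta$ is explicit and lies within 4% of $(\sqrt2/\Delta)^{1/L}/L$. This follows from an exact threshold: with $L$ rounds of adaptively shifted random hyperplanes, isolating almost all keys takes $(\beta+o(1))\log_2N$ hyperplanes per round in the worst case. We also show that, in dimension at least $\log^3N$, constant depth and $N^{1+2\epsilon^2/\Delta^2+\eta}$ buckets suffice to look up a random key under Gaussian noise of length $\epsilon$, for any fixed $\eta>0$. Our memory contents are constructed directly, without gradient descent.

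## 1 Introduction

A memory addressed by similarity has trouble with items that resemble each other. Embeddings of related products, or of faces from one family, may occupy a small cap of the sphere. Few random hyperplanes cut such a cap, so these keys crowd into a tiny part of a hash table.

Panigrahy et al. (2021) proposed SketchMem, which equips a neural network with trainable tables addressed by hyperplane based Locality Sensitive Hashing (LSH). They show that one such layer learns $N$ key-value pairs with nearly linear memory, assuming that the keys hash uniformly and independently. They also advise placing a memory at every layer. Their analysis gives no reason for this advice, since under its assumption one layer is already enough. To find a reason, we drop the assumption. Call a set of unit vectors *$\Delta$-separated* if all its pairwise distances are at least $\Delta$.

**Problem 1.1** (Separated key-value lookups)**.** *Given $N$ arbitrary $\Delta$-separated keys $x_i\in\mathbb R^d$ with arbitrary values $y_i\in\mathbb R^r$, output $y_i$ on query $x_i$, for all but $o(N)$ of the keys.*

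**Problem 1.2** (Separated fuzzy lookups)**.** *For the same data, draw $i$ uniformly and add noise $\mathcal N(0,\epsilon^2I/d)$ to $x_i$. Output $y_i$ with probability $1-o(1)$.*

In this paper we ask how the memory needed for these problems depends on the number $L$ of memory layers. The vector retrieved at one layer shifts the input to the next hash. A bucket can therefore move the center of its keys to the origin, where the next hyperplanes meet. We determine how much this achieves, and show that no other choice of shifts does better. To isolate the role of memory, we take the dense layers to be identity maps.

Let $H$ be the binary entropy in bits, $G$ a standard Gaussian, and $\Phi$ its distribution function. Define

$$g(\sigma)=\mathbb E\,H\!\left(\Phi\!\left(\frac{\sqrt{1-\sigma^2}}{\sigma}\,G\right)\right),\qquad \beta_L=\frac1{L\,g\big((\Delta/\sqrt2)^{1/L}\big)}. \tag{1}$$

We have $\sigma\le g(\sigma)\le1.04\,\sigma$, so $\beta_L$ is close to $(\sqrt2/\Delta)^{1/L}/L$. The following results (Sec. 3) hold for fixed $L$ and $0<\Delta<\sqrt2$ as $N\to\infty$. The lower bounds assume $d\ge\log^5N$.

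- **An exact threshold.** With $L$ rounds of shifted random hyperplanes, $(\beta_L+o(1))\log_2N$ hyperplanes per round are necessary and sufficient to isolate almost all keys of a worst-case separated set (Claims 3.3 and 3.5). Subtracting bucket means attains the threshold, even against shifts chosen with knowledge of all keys, values and hyperplanes.
- **A depth hierarchy.** With one table per layer, the memory exponent of Problem 1.1 lies in $[\beta_L,\beta_L+1]$, and equals $\beta_1$ when $L=1$ (Claim 3.6). For $\Delta=0.1$, one layer needs about $N^{13.6}$ buckets, while two layers need fewer than $N^{2.9}$. Giving the single layer $N^{o(1)}$ tables does not lower its exponent (Claim 3.7).
- **Fuzzy keys.** If $d\ge\log^3N$, a large enough constant depth solves Problem 1.2 with $N^{1+2\epsilon^2/\Delta^2+\eta}$ buckets, for any $\eta>0$ (Claim 3.8). The overhead in the exponent is quadratic in $\epsilon$, whereas the one-layer bound of Panigrahy et al. is $N^{1+O(\epsilon)}$.

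Sec. 4 gives numerical values. Sec. 5 discusses earlier work and the limits of these results.

## 2 Architecture

We keep the notation of Panigrahy et al. Each layer has $k$ tables of $m=2^b$ buckets. A bucket holds a vector in $\mathbb R^s$, where $s\ge\max(b,r)$. A query $x\in\mathbb R^d$ is padded with zeros to a vector $x^0$ of width at least $\max(d+r,b)$. Layer $l=1,\dots,L$ computes

$$x^l=x^{l-1}+\sum_{j=1}^kR_{l,j}\,z_{l,j}\big[h_{l,j}(x^{l-1})\big],$$

and the output is the last $r$ coordinates of $x^L$. The address $h_{l,j}(x)$ consists of the bits $\mathbf 1[w\cdot x>0]$ for $b$ normals $w$ (Charikar, 2002). All normals and sketch matrices $R_{l,j}$ have independent standard Gaussian entries, drawn after the data are fixed. The contents $z$ may depend on the data and on all of this randomness. We call this a *memory network*.

**Threshold trees** describe how such a network sees its query. An *$(L,n)$-tree* uses $L$ blocks of $n$ independent standard Gaussian normals in $\mathbb R^d$. Each node at depth $l-1$ has its own thresholds $\tau_w$, one for each normal in block $l$. It sends $x$ to the child indexed by the bits $\mathbf 1[w\cdot x>\tau_w]$. Setting $\tau_w=\infty$ switches a test off. Thresholds may depend on the data and on all the normals. A key is *isolated* if no other key reaches its leaf.

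> **Algorithm 1** Recentering
>
> **Input:** keys, and $L$ blocks of $n$ normals
>
> 1. At the root, use the thresholds $\tau_w=0$.
> 2. At any other node, let $c$ be the mean of the keys that reach it, and use $\tau_w=w\cdot c$.
> 3. At each node, switch off the last few tests. Their number, at most $\sqrt n$, is fixed in the proof of Claim 3.5.

Logarithms are base 2, $|\cdot|$ is the Euclidean norm or the size of a set, and $\|\cdot\|$ is the Frobenius norm. The parameters $L,\Delta,\epsilon,\eta$ are fixed, with $0<\Delta<\sqrt2$ and $\eta>0$ small. Asymptotic notation may depend on them, but not on the keys or on $d$. "With high probability" means with probability $1-o(1)$.

## 3 Formal Guarantees for Lookups with Separated Keys

We first relate networks to trees.

**Claim 3.1.** *(i) For any contents, the output of a memory network is a function of the leaf of an $(L,kb)$-tree.*

*(ii) Take an $(L,n)$-tree with root thresholds in $\{0,\infty\}$, and a bounded set of queries that reaches at most $2^{b_0}$ nodes at each depth less than $L$. Almost surely, a memory network with $k=1$ and $b=n+b_0$, whose normals extend those of the tree, can compute any $\mathbb R^r$-valued function of the leaf on these queries.*

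*Proof.* (i) The first $l$ layers of addresses determine the offset $x^l-x^0$. The next address bits compare $w\cdot x^0$ with $-w\cdot(x^l-x^0)$. The output is part of the final offset.

(ii) At each depth less than $L$, give the reached nodes distinct labels of $b_0$ bits. We maintain that the address in layer $l$ determines the node at depth $l$, and that $x^l-x^0$ depends only on that node.

Let $W$ be the matrix of normals of layer $l+1$. Almost surely $W^TR_{l,1}$ has rank $b$, so the content read in layer $l$ can give $W^T(x^l-x^0)$ any value. Set its first $n$ coordinates to minus the thresholds of the node, ignoring tests that are off. Set the other $b_0$ coordinates to large positive or negative numbers according to the label. The next address then consists of the test results and the label. In layer $L$, the last $r$ rows of $R_{L,1}$ have rank $r$, so any output can be produced. □

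To handle arbitrary thresholds we need a shifted version of $g$. For $\lambda\in\mathbb R$ put

$$g_\lambda(\sigma)=\mathbb E\,H\!\left(\Phi\!\left(\frac{\sqrt{1-\sigma^2}\,G-\lambda}{\sigma}\right)\right),\qquad g_\lambda(0)=0 .$$

This is the entropy left in the bit $\mathbf 1[Z>\lambda]$ when a standard Gaussian $Z$ is known up to an error of variance $\sigma^2$. It is continuous on $[0,1]$, and $g_0=g$.

**Claim 3.2.** *(i) If $\sigma'<\sigma$, then $0<g_\lambda(\sigma)-g_\lambda(\sigma')\le g(\sigma)-g(\sigma')$.*

*(ii) For $\sigma_1,\dots,\sigma_L\in[0,1]$, we have $\sum_lg(\sigma_l)\ge L\,g\big((\prod_l\sigma_l)^{1/L}\big)$.*

*(iii) We have $\sigma\le g(\sigma)\le\gamma\sigma$, where $\gamma=g'(0)\approx1.0397$.*

*Proof.* Let $\phi=\Phi'$, $\nu=\phi/(1-\Phi)$ and $F=\phi^2/(\Phi(1-\Phi))$. Sampford (1953) proved that $0<\nu'<1$ and that $\nu$ is convex. The function $F$ is even, and for $t>0$,

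$$(\ln F)'(t)=\nu(t)-\nu(-t)-2t<0 .$$

For a Brownian motion $Z_u$, the process $p_u=\Phi((Z_u-\lambda)/\sqrt{1-u})$ is a martingale with $\mathbb EH(p_u)=g_\lambda(\sqrt{1-u})$. Itô's formula and $H''(p)=-1/(p(1-p)\ln2)$ give

$$\sigma g_\lambda'(\sigma)=\frac1{\ln2}\,\mathbb E\,F\!\left(\frac{\sqrt{1-\sigma^2}\,G-\lambda}{\sigma}\right).$$

Since $F$ is a mixture of indicators of symmetric intervals, the right side is largest at $\lambda=0$. This proves (i). At $\lambda=0$ it increases with $\sigma$, so $t\mapsto g(e^t)$ is convex. This proves (ii).

Finally, writing $F(t)=\phi(t)(\nu(t)+\nu(-t))$ and absorbing $\phi$ into the Gaussian density gives

$$g'(\sigma)=\frac{2}{\sqrt{2\pi}\,\ln2}\,\mathbb E\,\nu\big(\sqrt{1-\sigma^2}\,G\big).$$

This decreases in $\sigma$ because $\nu$ is convex. So $g$ is concave with $g(0)=0$ and $g(1)=1$, which proves (iii). □

Next we prove the lower bound. The hard keys form nested clusters, sized so that each round narrowly fails to identify the cluster whose center the next round needs.

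**Claim 3.3.** *Let $d\ge\log^5N$ and $n\le(1-\eta)\beta_L\log N$. There are $N$ $\Delta$-separated keys in $\mathbb R^d$, with values $\pm1$, for which the following holds with high probability over the normals. In every $(L,n)$-tree, all but $o(N)$ keys lie in $N^{1-\Omega(1)}$ leaves, and no function of the leaf predicts more than $(1/2+o(1))N$ of the values.*

*Proof.* Since tests can be switched off, assume $n=\lfloor(1-\eta)\beta_L\log N\rfloor$. Fix $\sigma<1$ slightly above $(\Delta/\sqrt2)^{1/L}$, and $\delta>0$, such that $(Lg(\sigma)+(L+2)\delta)n\le\log N$. Put $a_l=\sigma^l$ for $0\le l\le L$, put $a_{L+1}=0$, and let

$$e_l=\sum_{j=1}^l\Big[g(a_l/a_{j-1})-g(a_{l+1}/a_{j-1})\Big],\qquad 0\le l\le L .$$

Summing over $l$ first shows that $\sum_le_l=Lg(\sigma)$.

**The keys.** Build a hierarchy of clusters with levels $0,\dots,L+1$. There is one cluster at level 0, and each cluster at level $l\le L$ has $D_l$ children. Take $D_l=\lceil2^{(e_l+\delta)n}\rceil$ for $l<L$, and $D_L=\lceil N/(D_0\cdots D_{L-1})\rceil$. Then $D_l\ge2^{(e_l+\delta)n}$ for all $l$. The clusters at level $L+1$ are the keys. There are $(1+o(1))N$ of them, and we discard the surplus at the end. Write $|u|$ for the number of keys under a cluster $u$.

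The top center is 0. A child of a level-$l$ cluster adds an independent $\mathcal N(0,(a_l^2-a_{l+1}^2)I/d)$ vector to its parent's center. A key $x$ is its own center $\tilde x$, normalized. By chi-square concentration, with high probability all $|\tilde x|=1+O(\sqrt{n/d})$, and all distances between keys are at least $\sqrt2a_L-o(1)>\Delta$.

Write the $d\times Ln$ matrix of normals as $W=VP$, with $V^TV=I$ and $P=(W^TW)^{1/2}$. For a cluster $u$, let $Y_u\in\mathbb R^{Ln}$ be $\sqrt d\,V^T$ applied to its center. Given $W$, the increments of $Y$ are independent $\mathcal N(0,(a_l^2-a_{l+1}^2)I)$ vectors.

With high probability the singular values of $W$ are $\sqrt d+O(\sqrt n)$ (see Vershynin, 2018), and $|Y_x|=O(\sqrt n)$ for all keys. Hence, for all keys,

$$|W^Tx-Y_x|=O(n/\sqrt d)<\zeta:=n^{-5/4}. \tag{2}$$

We first study trees that act on $Y_x$ and have thresholds in the grid $\zeta\mathbb Z\cap[-n,n]$. A possible node $\alpha$ at depth $l$ is a list of threshold vectors $\tau_1,\dots,\tau_l$ together with test results. It defines a box $K_\alpha\subseteq\mathbb R^{Ln}$ that constrains the first $l$ blocks of coordinates. There are $2^{O(n\log n)}$ possible nodes.

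**Typical keys.** For $u$ at level $i$, let $Q_u=\mathcal N(Y_u,a_i^2I)$. This is the law of $Y_x$ given $Y_u$, for a key $x$ under $u$.

Let $x$ have ancestors $u_0,\dots,u_{L+1}=x$. Fix a block $j$ and thresholds $\tau$ for it, and let $O$ be the set of points with the same test results in this block as $Y_x$. Given $Y_{u_{j-1}}$, and for $i\ge j$, the quantity $-\log Q_{u_i}(O)$ is a sum of $n$ independent terms. Each has second moment at most 3, since $p\log^2p+(1-p)\log^2(1-p)\le3$. The mean of the sum is

$$A_{j,i}=\sum_{t\in\text{block }j}g_{\lambda_t}(a_i/a_{j-1}),\qquad\lambda_t=\frac{\tau_t-Y_{u_{j-1},t}}{a_{j-1}} .$$

Call $x$ *$(j,\tau)$-typical* if $-\log Q_{u_i}(O)$ is within $n^{2/3}$ of $A_{j,i}$ for all $i\ge j$, and $|Y_{x,t}-\tau_t|>2\zeta$ throughout the block. This depends only on block $j$. By Chebyshev's inequality and the bounded Gaussian density, given $Y_{u_{j-1}}$ it fails with probability $O(n^{-1/4})$.

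For a node $\alpha$ at depth $l$, call $x$ *good for $\alpha$* if $Y_x\in K_\alpha$ and $x$ is $(j,\tau_j)$-typical for all $j\le l$. Let $S(u,\alpha)$ be the set of such keys under $u$.

**No child dominates.** We show that with high probability, for every $l\le L$, every level-$l$ cluster $u$, every child $v$ of $u$ and every possible node $\alpha$ at depth $l$,

$$|S(v,\alpha)|\le2^{-\delta n/2}\,|u|\,Q_u(K_\alpha). \tag{3}$$

For $i\ge l$ put $A_i=\sum_{j\le l}A_{j,i}$. These numbers are the same for all keys under $u$. We have $A_{L+1}=0$, and Claim 3.2(i) gives $A_i-A_{i+1}\le ne_i$. With $\kappa=Ln^{2/3}$, the ancestors of a good key satisfy

$$2^{-A_i-\kappa}\le Q_{u_i}(K_\alpha)\le2^{-A_i+\kappa}\qquad(i\ge l). \tag{4}$$

Consider a cluster $u'$ under $u$, at level $i\in\{l+1,\dots,L\}$, that satisfies (4). Given $Y$ at $u'$ and its ancestors, its children $v'$ are independent, and $\mathbb EQ_{v'}(K_\alpha)=Q_{u'}(K_\alpha)$. By Markov's inequality, each child satisfies (4) with probability at most $p_i=2^{A_{i+1}-A_i+2\kappa}$.

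Since $D_ip_i\ge2^{\delta n}$, the Chernoff bound shows that at most $2D_ip_i$ children do so, except with probability $\exp(-2^{\delta n}/3)$. This permits a union bound over all clusters and possible nodes. Multiplying over the levels gives

$$|S(v,\alpha)|\le|v|\,2^{-A_{l+1}+O(\kappa)}\le|u|\,2^{-A_l-\delta n+O(\kappa)} .$$

If $S(v,\alpha)$ is nonempty, (4) holds for $u$, and (3) follows.

**Most keys stay good.** Let $u$ and $\alpha$ be as above with $l<L$, and fix grid thresholds $\tau$ for block $l+1$. Let $Z$ count the keys of $S(u,\alpha)$ that are not $(l+1,\tau)$-typical.

Condition on $Y_u$ and on the first $l$ blocks of all increments. This determines $S(u,\alpha)$ and whether (3) holds for $(u,\alpha)$. If it holds, $Z$ is a sum of independent contributions from the children of $u$, each bounded by the right side $J$ of (3). Thus $\mathbb Ee^{Z/J}\le e^{2\mathbb EZ/J}$, where $\mathbb EZ=O(n^{-1/4})|S(u,\alpha)|$. Except with probability $\exp(-2^{\delta n/4})$,

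$$Z\le O(n^{-1/4})\,|S(u,\alpha)|+2^{-\delta n/4}\,|u|\,Q_u(K_\alpha).$$

With high probability this holds for all $u,\alpha,\tau$ at once.

Now take any grid tree. Its boxes at a given depth are disjoint, so $\sum_\alpha Q_u(K_\alpha)\le1$. Summing over $u$ and over its nodes shows that only $o(N)$ keys stop being good at each depth. So all but $o(N)$ keys are good for their leaves.

Apply (3) with $l=L$. A leaf containing a good key under $u$ has $Q_u(K_\alpha)\ge2^{\delta n/2}/|u|$. The good keys therefore occupy at most $\sum_u|u|2^{-\delta n/2}=N^{1-\Omega(1)}$ leaves.

**Arbitrary trees and values.** Given any tree, round each threshold to the nearest grid point. By (2), the margin $2\zeta$, and $|Y_x|=O(\sqrt n)$, each good key follows the same path in the original tree as $Y_x$ does in the rounded one.

Choose the values as independent random signs. By Hoeffding's inequality and a union bound, with high probability the values on the set $S$ of good keys of every possible leaf sum to at most $n\sqrt{|S|}$ in absolute value. By Cauchy–Schwarz, these bounds total $o(N)$ over the occupied leaves of any tree. This gives the bound on predictions.

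The keys and values were drawn independently of $W$, so some fixed choice of them works with high probability over $W$. □

For the matching upper bound, we show that random tests make any set of keys look like one such cluster. We use the following fact. If $U,U'$ are independent, identically distributed unit vectors with mean $\mu$ and covariance $\Sigma$, then

$$U\cdot\mu\ \text{ and }\ U\cdot U'\ \text{ have mean }|\mu|^2\text{ and variance at most }3\|\Sigma\|. \tag{5}$$

Indeed, the variances are $\mu^T\Sigma\mu$ and $\|\Sigma\|^2+2\mu^T\Sigma\mu$, and $\|\Sigma\|\le1$. So when $\|\Sigma\|$ is small, almost all pairs are at nearly the same distance.

**Claim 3.4.** *Fix $\rho\in(0,1]$ and $\lambda\in\mathbb R$. Let $U$ be a finitely supported random unit vector, and let*

$$B_t=\mathbf 1\big[\rho\,w_t\cdot U+\sqrt{1-\rho^2}\,\xi_t>\lambda\big]$$

*with independent standard Gaussians $w_t,\xi_t$. Let $\mu_t,\Sigma_t$ be the mean and covariance of $U$ given $(w_j,B_j)_{j\le t}$. Let $I_t=-\log\Pr(B_1,\dots,B_t\mid w_1,\dots,w_t)$. Uniformly over the law of $U$, as $n\to\infty$:*

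*(a) $\sum_{t\ge0}\mathbb E\|\Sigma_t\|^2=O(1)$.*

*(b) $\mathbb E\max_{t\le n}\big|I_t-\sum_{j<t}g_\lambda\big(\sqrt{1-\rho^2|\mu_j|^2}\big)\big|=o(n)$.*

*(c) $\max_{t\le n}\mathbb E\sum_{j<t}\big(|\mu_j|^2-|\mu_t|^2\big)_+=o(n)$.*

*Proof.* (a) Condition on the first $t$ tests, write $w=w_{t+1}$, and let

$$\psi(w)=\mathbb E[(U-\mu_t)B_{t+1}\mid w]=\mathbb E[(\mu_{t+1}-\mu_t)B_{t+1}\mid w].$$

Since $\mathbb E[B_{t+1}w\mid U]=\rho\phi(\lambda)U$, we have $\mathbb E[\psi(w)w^T]=\rho\phi(\lambda)\Sigma_t$. The coordinates of $w$ are orthonormal in $L^2$, so Bessel's inequality gives

$$\rho^2\phi(\lambda)^2\|\Sigma_t\|^2\le\mathbb E|\psi(w)|^2\le\mathbb E|\mu_{t+1}-\mu_t|^2 .$$

The martingale $\mu_t$ stays in the unit ball, so its expected squared increments sum to at most 1.

(b) For $|u|\le1$ let $f_u(w)=\Pr(w\cdot u+\sqrt{1-|u|^2}\,G>\lambda\mid w)$. Then $\mathbb EH(f_u)=g_\lambda(\sqrt{1-|u|^2})$. Also $\mathbb Ef_uf_{u'}=\Psi(u\cdot u')$, where $\Psi(c)$ is the probability that two standard Gaussians with correlation $c$ both exceed $\lambda$.

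Given the first $t$ tests, the next bit has mean $p(w)=\mathbb E_Uf_{\rho U}(w)$, and

$$\mathbb E_w(p-f_{\rho\mu_t})^2=\mathbb E\big[\Psi(\rho^2U\cdot U')-2\Psi(\rho^2U\cdot\mu_t)+\Psi(\rho^2|\mu_t|^2)\big].$$

By (5) and the uniform continuity of $\Psi$, this tends to 0 uniformly as $\|\Sigma_t\|\to0$. Since $H$ is uniformly continuous, so does $\mathbb E_wH(p)-g_\lambda(\sqrt{1-\rho^2|\mu_t|^2})$. By (a), the absolute values of these differences have expected sum $o(n)$.

The increment $I_{t+1}-I_t$ has conditional mean $\mathbb E_wH(p)$ and second moment at most 3. Doob's inequality bounds the expected maximum of the remaining martingale by $O(\sqrt n)$.

(c) We have $|\mu_j|^2-|\mu_t|^2\le2(\mu_j-\mu_t)\cdot\mu_j$. Jensen's inequality gives

$$\mathbb E|(\mu_t-\mu_j)\cdot\mu_j|\le\mathbb E|(U-\mu_j)\cdot\mu_j|\le(\mathbb E\|\Sigma_j\|)^{1/2}.$$

By (a) and Hölder's inequality, the sum over $j<n$ is $O(n^{3/4})$. □

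**Claim 3.5.** *Let $n\ge(1+\eta)\beta_L\log N$. For any $N$ $\Delta$-separated keys in any dimension, with high probability Algorithm 1 isolates all but $o(N)$ of them.*

*Proof.* Let $X$ be a uniformly random key. Probabilities are over both $X$ and the normals. Given the first $l$ rounds, $X$ is uniform on the $N_l$ keys at its node. For $l\ge1$, let $c_l$ and $C_l$ be their mean and covariance, and let $a_l^2=\operatorname{tr}C_l=1-|c_l|^2$. Set $c_0=0$ and $a_0=1$. We prove by induction that

$$\mathbb E\big(|X-c_l|-a_l\big)^2=o(1). \tag{6}$$

For $l=0$ the left side is zero.

In round $l$, condition on the earlier rounds and put $U=(X-c_{l-1})/|X-c_{l-1}|$. The denominator vanishes only at a node with a single key, where we let $U$ be any fixed unit vector. The tests of this round are those of Claim 3.4 with $\rho=1$ and $\lambda=0$.

By (a), some $t\in[n-\sqrt n,n]$ has $\mathbb E\|\Sigma_t\|^2=O(n^{-1/2})$. The node uses its first $t$ tests. Put $\sigma_l^2=\operatorname{tr}\Sigma_t=1-|\mu_t|^2$.

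By (6) for $l-1$, the vectors $X-c_{l-1}$ and $a_{l-1}U$ differ by $o(1)$ in $L^2$. Comparing their conditional covariances and standard deviations gives

$$\mathbb E\|C_l\|=o(1),\qquad\mathbb E|a_l-a_{l-1}\sigma_l|=o(1). \tag{7}$$

Moreover,

$$\big(|X-c_l|-a_l\big)^2\le\big||X-c_l|^2-a_l^2\big|=2\,|(X-c_l)\cdot c_l| .$$

So (5) and (7) give (6) for $l$.

In this round $I_t=\log(N_{l-1}/N_l)$. Since $g$ is increasing and uniformly continuous, (b) and (c) show that $I_t\ge n\,g(\sigma_l)-o(n)$ with high probability. By (7), $\prod_l\sigma_l=a_L+o(1)$ with high probability. Summing over the rounds and using Claim 3.2(ii),

$$\log N\ge n\sum_lg(\sigma_l)-o(n)\ge nL\,g\big(a_L^{1/L}\big)-o(n).$$

By the assumption on $n$ and the strict monotonicity of $g$, with high probability $a_L\le\Delta/\sqrt2-\Omega(1)$.

Let $X'$ be an independent uniform key from the leaf of $X$. By (5) and (7), with high probability $|X-X'|^2=2a_L^2+o(1)<\Delta^2$, which forces $X=X'$. In a leaf with two or more keys, $X\ne X'$ has probability at least $1/2$. So $X$ is isolated with probability $1-o(1)$, and Markov's inequality finishes the proof. □

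Together these give the depth hierarchy.

**Claim 3.6.** *Consider memory networks with $L$ layers.*

*(i) If $m^k\le N^{\beta_L-\eta}$ and $d\ge\log^5N$, some instance of Problem 1.1 with values $\pm1$ has the following property. With high probability, no choice of contents gives the output the correct sign on more than $(1/2+o(1))N$ keys.*

*(ii) If $k=1$ and $m\ge N^{\beta_L+1+\eta}$, then for every instance of Problem 1.1, with high probability some choice of contents solves it. When $L=1$, $m\ge N^{\beta_1+\eta}$ suffices.*

*Proof.* Part (i) follows from Claims 3.1(i) and 3.3. For (ii), the keys reach at most $N$ nodes at each depth, so apply Claims 3.5 and 3.1(ii) with $b_0=\lceil\log N\rceil$. When $L=1$, take $b_0=0$. □

Part (i) weakens as $k$ grows. For a single layer, however, extra tables do not change the exponent.

**Claim 3.7.** *For $L=1$ and $d\ge\log^5N$, the conclusion of Claim 3.6(i) holds whenever $m\le N^{\beta_1-\eta}$ and $k=N^{o(1)}$.*

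*Proof.* Adding hyperplanes only refines the tables, so assume $b=\lfloor(\beta_1-\eta)\log N\rfloor$. Fix $\sigma\in(\Delta/\sqrt2,1)$ and $\delta>0$ with $b(g(\sigma)+\delta)\le(1-\delta)\log N$. Take keys $\sqrt{1-\sigma^2}\,u+\sigma u_i$, where $u$ is a unit vector and the $u_i\perp u$ are unit vectors with pairwise inner products $o(1)$. These keys are $\Delta$-separated.

For a table, let $Q$ be the law of a key's address given the numbers $w\cdot u$. It is the same for all keys. For a fixed key $x$, $-\log Q(h(x))$ is a sum of $b$ independent, identically distributed terms with mean $g(\sigma)$ and exponential tails. It exceeds $b(g(\sigma)+\delta)$ with probability $N^{-\Omega(1)}$.

Hence, with high probability, all but $o(N)$ keys read only buckets with $Q\ge N^{-(1-\delta)}$. There are at most $kN^{1-\delta}$ such buckets. On these keys the output is linear in one number per bucket, so by Sauer's lemma it has $2^{o(N)}$ sign patterns. Random values and Hoeffding's inequality complete the proof. □

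We now turn to fuzzy keys. Here the earlier layers move the hyperplanes far from the origin, where a smaller share of each bit's entropy is due to noise.

**Claim 3.8.** *For all $\Delta,\epsilon,\eta$ there is a depth $L$ with the following property. For every instance of Problem 1.2 with $d\ge\log^3N$, with high probability some choice of contents solves it in a memory network with $k=1$ and $m\le N^{1+2\epsilon^2/\Delta^2+\eta}$.*

*Proof.* Put $\rho^2=1/(1+\epsilon^2)$, $v_0=1-\rho^2$ and $v_1=v_0+\rho^2\Delta^2/2$. Then $v_1/(v_1-v_0)=1+2\epsilon^2/\Delta^2$. Let $\theta$ be this number plus $\eta/4$, and write $\Gamma(v)=g_\lambda(\sqrt v)$.

**The threshold.** For fixed $v\in(0,1]$ and $\lambda\to\infty$,

$$\Gamma(v)\sim v\,\lambda^2\,\Phi(-\lambda)/(2\ln2).$$

To see this, let $Z=\sqrt{1-v}\,G+\sqrt v\,G'$ with $G'$ an independent standard Gaussian. Then $p=\Pr(Z>\lambda\mid G)=\Phi(-t)$, where $t=(\lambda-\sqrt{1-v}\,G)/\sqrt v$. Since $H(p)=-p\log p+O(p)$,

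$$\Gamma(v)=\Phi(-\lambda)\big(\mathbb E[-\log p\mid Z>\lambda]+O(1)\big).$$

Given $Z>\lambda$, the variable $t-\sqrt v\,\lambda$ is bounded in $L^2$. The asymptotics follow from $-\ln\Phi(-t)=t_+^2/2+O(1+|t|)$.

We can therefore fix $v\in(v_0,v_1)$ and $\lambda$ with $\Gamma(v)/(\Gamma(v)-\Gamma(v_0))<\theta$. Let $n=\lceil2\log N/(\Gamma(v)-\Gamma(v_0))\rceil$, and apply the tests $\mathbf 1[\rho\,w_t\cdot q>\lambda]$, $t\le n$, to the noisy query $q$.

Given the matrix $W$ of these normals, the projected noise has law $\mathcal N(0,\epsilon^2W^TW/d)$. Since $\mathbb E\|W^TW/d-I\|^2=O(n^2/d)=o(1)$, Pinsker's inequality lets us replace it by $\mathcal N(0,\epsilon^2I)$ at a cost of $o(1)$ in probability. We are then in the setting of Claim 3.4, with $U$ the random key.

**Stopping.** Let $T$ be the first time at which both $1-\rho^2|\mu_t|^2\le v$ and $\|\Sigma_t\|\le n^{-1/4}$. At that time $|\mu_T|^2\ge1-\Delta^2/2+\Omega(1)$, whereas distinct keys have inner product at most $1-\Delta^2/2$. By (5), two posterior samples coincide with probability $1-o(1)$. So the most likely key at time $T$ is correct with probability $1-o(1)$.

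By (a), with high probability the condition on $\Sigma_t$ fails at only $o(n)$ times. Thus, with high probability, $t=\min(T,n)$ satisfies

$$t\,\Gamma(v)-o(n)\le I_t\le\log N+t\,\Gamma(v_0)+o(n).$$

The left inequality follows from (b). The right one follows from $\Pr(B_{\le t}\mid W)\ge\Pr(B_{\le t}\mid U,W)/N$ and from (b) applied to a point mass. Together they give $T<n$ and $I_T\le\theta\log N$.

**The network.** Build a tree whose root has all tests off. Each later depth reads the next $n'=\lfloor(\eta/4)\log N\rfloor$ tests, so a constant depth $L$ covers all $n$. A node switches all further tests off if time $T$ has been reached, or if its probability given $W$ is below $N^{-\theta}$. Since $I_t$ increases with $t$, with high probability the query reaches time $T$. Its leaf returns the value of the most likely key at that time.

At most $N^\theta$ nodes at each depth perform tests, so each depth has at most $LN^\theta2^{n'}$ reachable nodes. Apply Claim 3.1(ii) to a ball containing the query with probability $1-o(1)$. It gives $b\le(\theta+\eta/2+o(1))\log N$. □

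## 4 Numerical Examples

Table 1 evaluates (1). Its entries are limiting exponents, and we make no claim about small $N$.

| $\Delta$ | $L=1$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|---|
| 0.1 | 13.6 | 1.8 | 0.8 | 0.5 |
| 0.01 | 136 | 5.7 | 1.7 | 0.8 |

Table 1: Rounded values of $\beta_L$. With one table per layer, the worst-case memory exponent lies in $[\beta_L,\beta_L+1]$.

For every $L$ and all small enough $\Delta$, Claim 3.2(iii) gives $\beta_{L+1}+1<\beta_L$. The extra layer then saves a polynomial factor in memory.

The same bounds locate the depth at which clustering stops being costly. Let $L^*=\ln(1/\Delta)/\ln\ln(1/\Delta)$, and let $\Delta\to0$ after $N\to\infty$. At depth $(1-\eta)L^*$ the memory exponent tends to infinity. At depth $(1+\eta)L^*$ it is at most $1+o(1)$.

## 5 Discussion and Related Works

Memory at several layers lets a fixed random hash adapt to the keys. For separated keys we found the exact worst-case value of this adaptation in hyperplanes per layer, and the memory exponent up to an additive 1.

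Memorization of separated points by threshold networks was studied by Vershynin (2020) and Rajput et al. (2021). The latter separate all pairs with $O(\log N/\Delta)$ random hyperplanes, and prove a lower bound using clustered points. Dirksen et al. (2022) give sharp estimates for distance-preserving tessellations, and Dirksen et al. (2024) give instance-dependent memorization bounds. In these works the hyperplanes applied to the input are the same for every query, as in our case $L=1$.

Moving hyperplanes toward the current estimate is an established idea. Baraniuk et al. (2017) use it to recover sparse signals from one-bit measurements, reducing the error by a constant factor in each batch. Theirs is the closest earlier result to Claim 3.5. Related ideas appear in random projection trees (Dasgupta and Freund, 2008) and data-dependent LSH (Andoni and Razenshteyn, 2015). What we add is the exact trade-off for every fixed number of rounds on arbitrary separated sets, with a lower bound against all choices of thresholds.

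Our proofs borrow several tools. Claim 3.4(a) is a one-bit version of the pinning or correlation rounding lemma (Montanari, 2008; Raghavendra and Tan, 2012; Eldan, 2020). Analyzing LSH through the entropy of an address goes back to Panigrahy (2006). The hard keys have the tree structure of the generalized random energy model (Derrida, 1985). Giving each node its own part of the next table follows Fredman et al. (1984).

For Problem 1.2, the general near neighbor structure of Andoni et al. (2017) applies with squared approximation factor about $1+\Delta^2/\epsilon^2$. At query time $N^{o(1)}$ its space exponent is $(1+\epsilon^2/\Delta^2)^2$. Claim 3.8 removes the term $\epsilon^4/\Delta^4$ and reads a constant number of buckets, but it relies on separation, a random key and random noise. We prove no matching lower bound for that problem.

Several questions remain open. We have not closed the additive gap in Claim 3.6, which comes from the label bits. Our upper bounds allow $o(N)$ errors, and we do not know whether gradient descent finds the contents they use. The lower bounds assume random normals and no dense layers. Some such restriction is needed, since deep ReLU networks can memorize with only logarithmic dependence on $1/\Delta$ (Park et al., 2021).
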